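\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\AW}{(\mathcal{AW})}
\newcommand{\whM}{\widehat{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Consistency of Full Dependence Mixtures via Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give an elementary proof of the consistency theorem of
Fisher, Kozdoba and Mannor for Full Dependence Mixture (FDM) topic models.
The theorem says that, under the anchor words assumption, all FDMs over a
wrong set of topics miss the best asymptotic likelihood by a common margin.
The original proof passes through polytopes, the Davis--Kahan theorem and
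Pinsker's inequality. We show instead that one fixed reweighting of token
pairs improves all of these FDMs by the same amount. Besides the law of
large numbers, the argument uses only the pigeonhole principle and two
scalar inequalities for the logarithm. It proves the full statement and
gives a formula for the margin.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Topic models explain a text corpus through a few distributions on the
dictionary, called topics, which each document mixes in its own proportions.
The FDM method of Fisher, Kozdoba and Mannor, \cite{fkm}, chooses the topics
that give the highest likelihood to the observed pairs of tokens. Its
theoretical basis is a consistency theorem, \cite[Theorem 4.2]{fkm}, for
which we provide a simpler proof.

The remainder of this section describes the idea of the proof and compares
it with the original argument.

\subsection{Proof Description}
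An FDM over topics $\mu=\{\mu_t\}_1^T$ is a distribution on pairs of tokens
of the form
\begin{equation}
\label{eq:fdm}
M(\mu,\alpha)_{u,v}=\sum_{i,j\le T}\alpha_{i,j}\,\mu_i(u)\mu_j(v),
\end{equation}
where the matrix $\alpha$ is symmetric, non-negative, and sums to $1$.
Suppose that the data comes from $\mu$, and that we try to fit it with other
topics, $\mu'$. We must show that some likelihood is lost, by an amount that
no choice of $\alpha$ can make small.

We find a function $w$ on the dictionary that has mean zero under every
topic of $\mu'$, but not under every topic of $\mu$. Given an FDM $M'$ over
$\mu'$ and a small $\varepsilon>0$, we then reweight it:
\[
M'_{u,v}\ \longmapsto\ M'_{u,v}\,\bigl(1+\varepsilon\, w(u)w(v)\bigr).
\]
The result is again a probability distribution. Since the logarithm turns
the factor into a summand, the change in log-likelihood does not depend on
$M'$. The change is positive, because the true expectation of $w(u)w(v)$ is
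the expectation of a square. Finally, no distribution has a higher expected
log-likelihood than the true one. Hence every $M'$ was short of the optimum
by at least the amount just gained.

For intuition, take three tokens and let
\[
\mu_1=(\tfrac12,0,\tfrac12),\quad \mu_2=(0,1,0),\qquad
\mu'_1=(1,0,0),\quad \mu'_2=(0,\tfrac12,\tfrac12).
\]
Here $w=(0,-1,1)$. Every FDM over $\mu'$ gives equal mass to the pairs
$(2,2)$, $(3,3)$, $(2,3)$ and $(3,2)$. In the data, the first two together
are more frequent than the last two, and the reweighting moves mass in that
direction.

\subsection{Comparison with the Original Proof}
Table \ref{tbl:compare} lists the tools used at each stage. Our proof never
identifies the image of the true co-occurrence matrix, and it involves no
distances between matrices or subspaces.

\begin{table}[h]
\caption{Ingredients of the Two Proofs}
\label{tbl:compare}
\centering\small
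\begin{tabular}{p{0.22\linewidth}p{0.38\linewidth}p{0.28\linewidth}}
\toprule
Stage & Proof in \cite{fkm} & This paper\\
\midrule
Unbiasedness & Moment lemma and diagonal correction & Average over pairs\\
Telling $\mu$ from $\mu'$ & Positivity, span-maximality, extreme points
 & Pigeonhole principle\\
Uniformity in $\alpha$ & Matrix image, Davis--Kahan theorem
 & One common factor\\
Likelihood gap & Equivalence of norms, Pinsker's inequality
 & Scalar bounds on $\log$\\
The constant & An infimum & A formula\\
\bottomrule
\end{tabular}
\end{table}

In summary, we contribute a short and self-contained proof of the
consistency theorem. At no extra cost, it gives an explicit gap and allows
$\alpha$ to be fitted to the data.

\section{Literature}
\label{sec:literature}
The closest work is \cite{fkm}, which contains the only earlier proof of the
theorem that we know of. One could shorten that proof by replacing the
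Davis--Kahan step with a compactness argument. This still requires showing
that the topics are determined by the image of the co-occurrence matrix. It
also gives no value for the gap, and a further uniformity argument is needed
to obtain the dependence on the parameters that the theorem asserts. In our
proof this dependence is read off from the formula.

Identifiability from anchor words is well known. It originates in
\cite{donoho}, and was developed for topic models in \cite{arora1},
\cite{arora2}. See also \cite[Proposition 1]{huang} and, for a recent version
phrased in terms of spans, \cite[Theorem 1]{srisoparp}. We claim no new
identifiability result. Our counting step adapts the folklore proof that a
non-negative matrix with a non-negative inverse is a scaled permutation
matrix; for this fact see \cite{demarr}, \cite{ding}. The conclusion of that
step is the property called maximality in \cite[Proposition 4.1]{fkm}. Our
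function $w$ is a rescaled row of $I-C$, where $C$ is, up to normalization,
the factorization localizing matrix of \cite{bittorf}. The related problem
of testing whether anchor words exist is studied in \cite{freyaldenhoven}.

Bounding a Kullback--Leibler divergence from below by the expectation of
$\log(1+f)$, where $f$ has mean zero under the competing distribution, is the
easy direction of a duality used in empirical likelihood, \cite{owen}, and in
bandit theory, \cite{honda}. The bound $\log(1+x)\ge x-x^2$ is familiar from
online learning, \cite{cms}. Our observation is that anchor words supply a
single such function, $f(u,v)=\varepsilon w(u)w(v)$, for all FDMs over $\mu'$
at once, and that this suffices for the theorem.

Finally, the co-occurrence estimator below is also used in \cite{arora2}, and
we treat it in the standard way, as a U-statistic, \cite{hoeffding}. None of
the results mentioned in this section is assumed in our proofs.

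\section{Formal Model Specification}
\label{sec:model}
Let $\XX=\{1,\dots,N\}$ be the dictionary, and let the topics
$\mu_1,\dots,\mu_T$ be probability vectors in $\RR^N$. The documents
$d=1,2,\dots$ are independent. Document $d$ has a length $l_d\ge2$ and topic
proportions $\theta_d$, drawn from a fixed distribution on the probability
vectors in $\RR^T$. Given these, its tokens $x_1,\dots,x_{l_d}$ are
independent with law $\nu_d=\sum_t\theta_d(t)\mu_t$. Put
\[
\Theta_{i,j}=\EE\,\theta_d(i)\theta_d(j),\qquad M=M(\mu,\Theta),
\]
so that $M_{u,v}=\EE\,\nu_d(u)\nu_d(v)$.

Write $c_d(u)$ for the number of occurrences of $u$ in $d$. The empirical
matrix of \cite[Algorithm 1]{fkm}, for a corpus of $D$ documents, is
\begin{equation}
\label{eq:whM}
\whM=\frac1D\sum_{d\le D}\whM_d,\qquad
(\whM_d)_{u,v}=\frac{c_d(u)c_d(v)-\mathbf 1_{\{u=v\}}c_d(u)}{l_d(l_d-1)}.
\end{equation}
For a distribution $P$ on $\XX\times\XX$, define the empirical and the
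expected log-likelihoods
\[
\ell_D(P)=\sum_{u,v}\whM_{u,v}\log P_{u,v},\qquad
\ell(P)=\sum_{u,v}M_{u,v}\log P_{u,v}.
\]
We use the conventions $0\log0=0$ and $a\log0=-\infty$ for $a>0$, so both
take values in $[-\infty,0]$. The loss minimized in \cite{fkm} is $-\ell_D$.

\section{Consistency}
\label{sec:consistency}
We say that $\mu$ satisfies the anchor words assumption, $\AW$, if each topic
$\mu_t$ gives positive mass to some token $u_t$, its anchor, to which all the
other topics give mass zero. Sets of topics are unordered, so $\mu'\ne\mu$
means that no relabeling turns one into the other. The assumption enters the
proof only through the following statement.

\begin{prop}
\label{prop:w}
Let $\mu\ne\mu'$ be two sets of $T$ topics, both satisfying $\AW$. Then there
is $w\in[-1,1]^N$ such that $\ip{w}{\mu'_s}=0$ for all $s$, and
$\ip{w}{\mu_t}\ne0$ for some $t$.
\end{prop}

We prove this in Section \ref{sec:prop_proof}.

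As in \cite{fkm}, the matrix $\Theta$ is assumed to have full rank. Being a
second moment matrix, it is then positive definite, and we let
$\kappa(\Theta)>0$ be its smallest eigenvalue.\footnote{The symbol $\kappa$
is not defined in \cite{fkm}, and this is the reading suggested by the proof
there. The theorem also holds if $\kappa$ is read as the condition number or
its reciprocal. Indeed, the entries of $\Theta$ sum to $1$, so
$\lambda_{\max}\ge1/T$ and
$\lambda_{\min}\ge\frac1T\,\lambda_{\min}/\lambda_{\max}$.}

\begin{thm}[Consistency]
\label{thm:main}
In the model of Section \ref{sec:model}, assume that $\mu$ satisfies $\AW$
and that $\Theta$ has full rank. Then, almost surely,
\begin{equation}
\label{eq:direct}
\lim_{D\to\infty}\ell_D(M)=\sum_{u,v}M_{u,v}\log M_{u,v}.
\end{equation}
Moreover, let $\mu'\ne\mu$ be a set of $T$ topics satisfying $\AW$, take $w$
from Proposition \ref{prop:w}, and set
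\[
\gamma=\frac14\Bigl(\kappa(\Theta)\sum_t\ip{w}{\mu_t}^2\Bigr)^2>0.
\]
Then, almost surely, every FDM $M'$ over $\mu'$ satisfies
\begin{equation}
\label{eq:converse}
\lim_{D\to\infty}\ell_D(M')\le\sum_{u,v}M_{u,v}\log M_{u,v}-\gamma.
\end{equation}
\end{thm}

The proof appears in Section \ref{sec:thm_proof}. Since $w$ is built from the
two sets of topics alone, $\gamma$ is a function of $\mu$, $\mu'$ and
$\kappa(\Theta)$. Thus Theorem \ref{thm:main} contains all of
\cite[Theorem 4.2]{fkm}. The remarks after the proof give a gap in terms of
the entries of the topics, and show that the bound survives when $M'$ is
chosen after seeing the corpus.

\section{Conclusions}
We have proved the consistency of the FDM loss by improving the wrong models
directly. Anchor words yield a linear relation that the wrong topics obey and
the true topics violate. Reweighting along this relation gains a fixed amount
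of likelihood, and this gain bounds the gap from below.

\begin{thebibliography}{99}

\bibitem{arora2}
S.~Arora, R.~Ge, Y.~Halpern, D.~Mimno, A.~Moitra, D.~Sontag, Y.~Wu, and M.~Zhu.
A practical algorithm for topic modeling with provable guarantees.
In \emph{ICML}, 2013.

\bibitem{arora1}
S.~Arora, R.~Ge, and A.~Moitra.
Learning topic models -- going beyond SVD. In \emph{FOCS}, 2012.

\bibitem{bittorf}
V.~Bittorf, B.~Recht, C.~R\'e, and J.~A. Tropp.
Factoring nonnegative matrices with linear programs.
In \emph{NIPS}, 2012. arXiv:1206.1270.

\bibitem{cms}
N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz.
Improved second-order bounds for prediction with expert advice.
\emph{Machine Learning}, 66, 2007.

\bibitem{demarr}
R.~DeMarr. Nonnegative matrices with nonnegative inverses.
\emph{Proc. Amer. Math. Soc.}, 35:307--308, 1972.

\bibitem{ding}
J.~Ding and N.~H. Rhee. When a matrix and its inverse are nonnegative.
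\emph{Missouri J. Math. Sci.}, 26(1):98--103, 2014.

\bibitem{donoho}
D.~Donoho and V.~Stodden.
When does non-negative matrix factorization give a correct decomposition
into parts? In \emph{NIPS}, 2003.

\bibitem{fkm}
D.~Fisher, M.~Kozdoba, and S.~Mannor.
Topic modeling via full dependence mixtures. arXiv:1906.06181, 2019.

\bibitem{freyaldenhoven}
S.~Freyaldenhoven, S.~Ke, D.~Li, and J.~L. Montiel Olea.
On the testability of the anchor-words assumption in topic models.
Federal Reserve Bank of Philadelphia Working Paper 25-14, 2025.

\bibitem{hoeffding}
W.~Hoeffding. A class of statistics with asymptotically normal distribution.
\emph{Ann. Math. Statist.}, 19, 1948.

\bibitem{honda}
J.~Honda and A.~Takemura.
An asymptotically optimal bandit algorithm for bounded support models.
In \emph{COLT}, 2010.

\bibitem{huang}
K.~Huang, X.~Fu, and N.~D. Sidiropoulos.
Anchor-free correlated topic modeling: Identifiability and algorithm.
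In \emph{NIPS}, 2016. arXiv:1611.05010.

\bibitem{owen}
A.~Owen. Empirical likelihood ratio confidence regions.
\emph{Ann. Statist.}, 18, 1990.

\bibitem{srisoparp}
J.~Srisoparp and D.~Ponnoprat.
Discovering topics from linear autoencoders. arXiv:2610.34739, 2026.

\end{thebibliography}

\appendix
\newpage
\begin{center}
{\Large\bf Consistency of Full Dependence Mixtures via Reweighting --
Supplementary Material}
\end{center}

\section{Outline}
The three sections below make up the entire proof. The only theorem we quote
is the strong law of large numbers: if $Y_1,Y_2,\dots$ are independent, take
values in $[0,1]$ and have a common mean $m$, then
$\frac1D\sum_{d\le D}Y_d\to m$ almost surely.

\section{The Limit of $\ell_D$}

\begin{lem}
\label{lem:limit}
Almost surely, $\whM\to M$, and $\ell_D(P)\to\ell(P)$ for every distribution
$P$ on $\XX\times\XX$.
\end{lem}

\begin{proof}
By (\ref{eq:whM}), $(\whM_d)_{u,v}$ is the fraction of the ordered pairs of
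positions $a\ne b$ for which $(x_a,x_b)=(u,v)$. Its mean is therefore
$\EE\,\nu_d(u)\nu_d(v)=M_{u,v}$, and the strong law gives $\whM\to M$ almost
surely. If $M_{u,v}=0$, then almost surely $\whM_{u,v}=0$ for all $D$, since
it is non-negative with mean zero. On these events each term of $\ell_D(P)$
converges in $[-\infty,0]$ to the corresponding term of $\ell(P)$, including
the terms with $P_{u,v}=0$.
\end{proof}

\section{Proof of Proposition \ref{prop:w}}
\label{sec:prop_proof}

\begin{proof}
Let $u_t$ be an anchor of $\mu_t$ and $v_s$ an anchor of $\mu'_s$. Define an
$N\times N$ matrix $R$ by
\begin{equation}
\label{eq:R}
R\nu=\nu-\sum_{s\le T}\frac{\nu(v_s)}{\mu'_s(v_s)}\,\mu'_s,
\qquad \nu\in\RR^N.
\end{equation}
Since the $v_s$ are anchors, $R\mu'_s=0$ for all $s$. If $(R\mu_t)(u)\ne0$
for some $t$ and $u$, then row $u$ of $R$, rescaled to lie in $[-1,1]^N$, is
the required $w$.

Otherwise, (\ref{eq:R}) gives $\mu_t=\sum_s b_{t,s}\mu'_s$ for all $t$, with
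$b_{t,s}\ge0$. Since $\mu_t(u_t)>0$, there is an index $\pi(t)$ with
$b_{t,\pi(t)}>0$ and $\mu'_{\pi(t)}(u_t)>0$. For $j\ne t$ we have
$\mu_j(u_t)=0$, which forces $b_{j,\pi(t)}=0$. Thus column $\pi(t)$ of $b$
has exactly one non-zero entry, in row $t$. The columns
$\pi(1),\dots,\pi(T)$ are therefore distinct, so they are all the columns of
$b$, and $\mu_t=b_{t,\pi(t)}\mu'_{\pi(t)}$. Both topics have total mass $1$,
hence $\mu_t=\mu'_{\pi(t)}$ for all $t$. This contradicts $\mu\ne\mu'$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:thm_proof}
We use the bounds $\log y\le y-1$ for $y\ge0$, and $\log(1+x)\ge x-x^2$ for
$|x|\le\frac12$. The second holds because the difference of the two sides
vanishes at $0$ and has derivative $x(1+2x)/(1+x)$, which has the sign of $x$
for $x>-\frac12$.

\begin{proof}
Lemma \ref{lem:limit} gives (\ref{eq:direct}), and reduces
(\ref{eq:converse}) to $\ell(M')\le\ell(M)-\gamma$. Put
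$q=\kappa(\Theta)\sum_t\ip{w}{\mu_t}^2>0$, so that $\gamma=q^2/4$. For
$M'=M(\mu',\alpha)$, the definition (\ref{eq:fdm}) yields
\begin{align}
\sum_{u,v}M'_{u,v}\,w(u)w(v)
 &=\sum_{i,j}\alpha_{i,j}\ip{w}{\mu'_i}\ip{w}{\mu'_j}=0,\label{eq:zero}\\
\sum_{u,v}M_{u,v}\,w(u)w(v)
 &=\sum_{i,j}\Theta_{i,j}\ip{w}{\mu_i}\ip{w}{\mu_j}\ge q.\label{eq:pos}
\end{align}
As $|w|\le1$, (\ref{eq:pos}) shows that $q\le1$. Hence
$f_{u,v}=\frac q2\,w(u)w(v)$ satisfies $|f_{u,v}|\le\frac q2\le\frac12$, and
by (\ref{eq:zero}),
\[
Q_{u,v}=M'_{u,v}\,(1+f_{u,v})
\]
is a probability distribution. We have
$\ell(Q)=\ell(M')+\sum_{u,v}M_{u,v}\log(1+f_{u,v})$, and by (\ref{eq:pos})
the gain is
\begin{equation}
\label{eq:gain}
\sum_{u,v}M_{u,v}\log(1+f_{u,v})
\ge\sum_{u,v}M_{u,v}\,(f_{u,v}-f_{u,v}^2)
\ge\frac{q^2}2-\frac{q^2}4=\gamma.
\end{equation}
On the other hand, summing over the pairs with $M_{u,v}>0$,
\begin{equation}
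\label{eq:gibbs}
\ell(Q)-\ell(M)=\sum M_{u,v}\log\frac{Q_{u,v}}{M_{u,v}}
\le\sum\,(Q_{u,v}-M_{u,v})\le0,
\end{equation}
which is Gibbs' inequality. Therefore
$\ell(M')+\gamma\le\ell(Q)\le\ell(M)$.
\end{proof}

We close with two remarks, which the proof does not need. First, let
$p=\min_s\mu'_s(v_s)$. The entries of $R$ lie in $[-1/p,1]$, so $w$ may be
taken to be $p$ times a row of $R$. Choosing the best row, we see that
(\ref{eq:converse}) holds with
\[
\gamma=\frac{\kappa(\Theta)^2\,p^4}{4}\,
\max_{t,u}\Bigl|\mu_t(u)-\sum_s\frac{\mu_t(v_s)}{\mu'_s(v_s)}\,\mu'_s(u)\Bigr|^4>0.
\]

Second, (\ref{eq:gibbs}) applies equally with the distribution $\whM$ in
place of $M$. For every $D$ and $\alpha$ it gives
\[
\ell_D\bigl(M(\mu',\alpha)\bigr)\le
\sum_{u,v}\whM_{u,v}\log\whM_{u,v}-\sum_{u,v}\whM_{u,v}\log(1+f_{u,v}).
\]
The right side does not involve $\alpha$ and is continuous in $\whM$. By
Lemma \ref{lem:limit} and (\ref{eq:gain}), almost surely
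\[
\limsup_{D\to\infty}\ \sup_\alpha\ \ell_D\bigl(M(\mu',\alpha)\bigr)
\le\ell(M)-\gamma.
\]
Thus the same gap holds when $\alpha$ is fitted to the corpus.

\end{document}
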